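# Expected Minimum Input Frontiers: How Large Can the Order Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frontier of order $m$ is the expected lowest input among $m$ firms that produce at least a given output. It is defined for every $m$, but for large $m$ its usual estimator merges with the FDH (Free Disposal Hull) estimator. We ask what a sample of $n$ firms reveals about frontiers of order larger than $n$.

We consider one input and $q$ outputs, set $d=q+1$, and assume only a bounded free disposal production set with a density bounded away from zero on it. For the frontier as a curve, in $L^1$ loss, nothing improves on the FDH rate $n^{-1/d}$ at these orders. Its integral behaves differently. Over a range of outputs reached by at least a share $s$ of the firms, the minimax risk is $n^{-1/d-(q/d)\min(1/2,\,1/\tau)+o(1)}$ when $m/(ns)\to\tau\ge1$, and an explicit estimator attains it. An error negligible against $m^{-1/d}$, the scale of the gap to the true frontier, is possible if and only if $m=o(n\log n)$. From order $n\log n$ up to the true frontier, the risk has exact order $(n\log n)^{-1/d}$.

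If the density is also bounded above, the largest estimable order moves to $n\exp(\Theta(\sqrt{\log n}))$. The upper bound extends to several inputs bounded away from zero.

**Keywords:** order-$m$ frontier, expected minimum cost function, FDH, extrapolation, minimax rate.

**JEL Classification:** C13, C14, D20.

## 1 Introduction

Efficiency analysis in the tradition of Farrell (1957) compares a firm with the boundary of the production set. Let $X$ be an input and $Y$ a vector of $q$ outputs. The boundary is then the minimum input function $\varphi(y)$. Under free disposability, its standard estimator from $n$ firms is the FDH estimator of Deprins, Simar and Tulkens (1984),
$$\hat\varphi_n(y)=\min\{X_i\mid Y_i\ge y\}.$$
Cazals, Florens and Simar (2002), hereafter CFS, introduced a less extreme benchmark. If $X^1,\dots,X^m$ are independent draws from the law of $X$ given $Y\ge y$, their frontier of order $m$ is
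$$\varphi_m(y)=E\min(X^1,\dots,X^m).\tag{1.1}$$
It decreases to $\varphi(y)$ as $m\to\infty$.

CFS let the user choose any $m$, and they study two cases. For fixed $m$, the plug-in estimator $\hat\varphi_{m,n}$ is $\sqrt n$-consistent. For $m$ of order $n\log n$, it is equivalent to FDH. Later work lets $m$ grow slowly with $n$ (Daouia and Gijbels, 2011; Daouia, Florens and Simar, 2012).

Yet $\varphi_m$ keeps its meaning when $m$ exceeds $n$. It is the best practice to be expected in an industry larger than the one observed. The plug-in estimator cannot reach this benchmark, since it never goes below the cheapest observed firm. We ask whether another estimator can, and up to which order. To our knowledge this question has not been considered.

Put $d=q+1$. We assume a bounded free disposal production set and a density bounded below on it, with no smoothness of either. For the whole curve, in $L^1$ loss, the answer is negative (Theorem 4.2). For the integral of $\varphi_m$ over a range of outputs reached by at least a share $s$ of the firms, the minimax risks are as follows (Theorems 3.1 and 4.1).

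| Order | Minimax risk |
|---|---|
| $m\sim\tau ns$, with $1\le\tau\le2$ | $n^{-(d+1)/(2d)+o(1)}$ |
| $m\sim\tau ns$, with $\tau>2$ | $n^{-1/d-q/(d\tau)+o(1)}$ |
| $cn\log n\le m\le\infty$ | $\asymp(n\log n)^{-1/d}$ |

The number of peers can thus be doubled with no loss in the exponent. An error small against $m^{-1/d}$, the scale of the gap between $\varphi_m$ and $\varphi$, is possible exactly when $m=o(n\log n)$. For $m\ge2n$, the plug-in estimator has worst-case bias at least of order $n^{-1/d}$, so it is suboptimal at all these orders, including $m=\infty$.

For the true frontier as a curve, the optimality of the FDH rate is due to Korostelev, Simar and Tsybakov (1995). Faster rates for integrals of the true frontier have been obtained with a known or smooth density (Gayraud, 1997; Reiß and Selk, 2017). Kneip, Simar and Wilson (2015) correct the bias of mean FDH scores under smoothness conditions. None of these papers treats finite orders beyond $n$.

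Our main ideas come from the unseen species problem. There, Good and Toulmin (1956) extrapolate to twice the sample size. Orlitsky, Suresh and Wu (2016) reach $n\log n$ with smoothed weights, whose bias also involves Bessel functions. Polyanskiy and Wu (2021) obtain the exponent $\min(1/2,1/\tau)$ by duality and complex analysis. Wu and Yang (2019) use polynomial approximation and moment matching to gain a logarithm in estimating a support size. Eriksson (2026) allows each observation to reveal a bounded number of species.

Those results do not apply here. Our "species" are all the input-output combinations, and one firm reveals a whole orthant of them. We show that free disposability makes this continuum behave like $n^{q/d}$ independent species. The sharp logarithm also requires weights whose bias decays away from the frontier, and least favorable laws that are themselves production processes.

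Section 2 sets up the model. Section 3 constructs the estimator, and Section 4 proves that it is optimal. Section 5 considers bounded densities and several inputs, and Section 6 concludes. Two analytic lemmas are proved in the Appendix.

## 2 The Integrated Frontier of Order $m$

Let $Z=(X,Y)$ take values in the unit cube $[0,1]\times[0,1]^q$, with $q\ge1$. We say that $z'=(x',y')$ *dominates* $z=(x,y)$, and write $z'\preceq z$, if $x'\le x$ and $y'\ge y$. Define
$$H(z)=\mathrm{Prob}(Z\preceq z),\qquad S(y)=\mathrm{Prob}(Y\ge y),\qquad F(z)=H(z)/S(y).$$
By Theorem 2.2 of CFS,
$$\varphi_m(y)=\int_0^1(1-F(x,y))^m\,dx.\tag{2.1}$$
For $m=\infty$ we read the integrand as $1\{F=0\}$, so that $\varphi_\infty=\varphi$.

Fix $a>0$, $s\in(0,1)$ and $\bar y\in(0,1)^q$. Let $B=\{y\mid 0\le y\le\bar y\}$, and let $\mathcal P$ be the class of laws satisfying the following assumption.

**Assumption 2.1** *There is a closed subset $\Psi$ of the cube which contains every point of the cube dominated by one of its points. The vector $Z$ has a density which is at least $a$ on $\Psi$ and zero elsewhere. Moreover, $S(\bar y)\ge s$.*

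**Definition 2.1** *The integrated frontier of order $m$ and its minimax risk are*
$$\Phi_m=\int_B\varphi_m(y)\,dy,\qquad R_n(m)=\inf_T\sup_{P\in\mathcal P}\|T-\Phi_m\|_2,$$
*where $T$ ranges over the estimators based on an i.i.d. sample $Z_1,\dots,Z_n$, and $\|\cdot\|_2$ is the root mean square.*

Throughout, $ns\le m\le\infty$ and $n$ is large. We write
$$N=n^{q/d},\qquad \beta=\min(1/2,\ ns/m).\tag{2.2}$$
The positive constants $c$ and $C$ may change from line to line. They depend on the fixed parameters, but never on $n$, $m$ or $P$. Volume is denoted by $|\cdot|$.

Let $\mathbf e=(1,-1,\dots,-1)$, and let $\partial_r\Psi=\{z\in\Psi\mid z-r\mathbf e\notin\Psi\}$ be the layer of thickness $r$ along the frontier.

**Lemma 2.1** *Under Assumption 2.1:*

*(i) $|\partial_r\Psi|\le dr$, and $|\{z\in\Psi\mid H(z)\le t\}|\le Ct^{1/d}$ for all $t>0$;*

*(ii) $\int_\Psi e^{-tH}\le\int_\Psi\min\{1,(tH)^{-3/4}\}\le Ct^{-1/d}$ for all $t>0$;*

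*(iii) for $\zeta\in\Psi$ and $t\le1/2$, $|\{z\in\Psi\mid\zeta\preceq z,\ H(z)\le t\}|\le Ct\log^{d-1}(1/t)$.*

**Proof:** (i) Each line with direction $\mathbf e$ meets $\Psi$ in an interval, and $\partial_r\Psi$ consists of the first $r$ units of these intervals. The lines enter the cube through $d$ faces of unit area, which gives the first bound. If $z\in\Psi\setminus\partial_r\Psi$, the cube with vertices $z-r\mathbf e$ and $z$ lies in $\Psi$, so $H(z)\ge ar^d$. This gives the second bound.

(ii) By (i), the second integral is at most $C\int_0^1(v^{-4/3}/t)^{1/d}dv$, which is finite because $d\ge2$.

(iii) We have $H(z)\ge a\prod_j|z_j-\zeta_j|$. For $t\le1$, the set $\{v\in[0,1]^d\mid\prod_jv_j\le t\}$ has volume $t\sum_{j<d}\log^j(1/t)/j!$. ■

Since $F\ge H$, part (ii) yields
$$0\le\Phi_m-\Phi_\infty\le Cm^{-1/d}.\tag{2.3}$$
This order is attained by a uniform law above a sloping plane, where $H$ is comparable to the $d$-th power of the distance to the plane. An estimator therefore separates the frontier of order $m$ from the true one only if its error is $o(m^{-1/d})$.

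## 3 Nonparametric Estimation

Let $n(y)$ be the number of firms with $Y_i\ge y$, and let $K(z)$ be the number that dominate $z$. The plug-in estimator replaces the integrand of (2.1) by $(1-K/n(y))^m$. We shall use other weights.

Near the frontier, $K(z)$ is almost Poisson with mean $\lambda=nH(z)$. The integrand of (2.1) is almost $e^{-\lambda/u}$, where $u=nS(y)/m$. The unbiased weights are then $(1-1/u)^K$, those of Good and Toulmin. They are bounded only if $u\ge1/2$, so they must be regularized for larger orders.

Fix $\alpha\in(0,1)$, and put $V=\alpha\log N$ and $\eta=1/\log n$. For $b\ge0$, let $\mu_b$ be the probability measure on $[0,V]$ with density proportional to $e^{-bv}$. Let $L_k(v)=\sum_j\binom kj(-v)^j/j!$ be the Laguerre polynomial. For $0\le u\le1/s$, define
$$g_u(k)=(1-\eta)^k\int_0^VL_k(v)\,\mu_b(dv),\qquad b=\frac{(1-\eta)u}{1-\eta u}.\tag{3.1}$$
We have $g_u(0)=1$. For $u>0$, letting $V\to\infty$ gives back $(1-1/u)^k$.

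With $\hat u=n(y)/m$, the estimator is
$$\tilde\varphi_{m,n}(y)=\int_0^1g_{\hat u}(K(x,y))\,dx=x^y_{(1)}+\sum_{k=1}^{n(y)}g_{\hat u}(k)\,\big(x^y_{(k+1)}-x^y_{(k)}\big).\tag{3.2}$$
Here the $x^y_{(k)}$ are the ordered inputs of the firms with $Y_i\ge y$, and $x^y_{(n(y)+1)}=1$. We set $\tilde\Phi_{m,n}=\int_B\tilde\varphi_{m,n}$. The estimator requires no knowledge of $a$ or $s$.

The next lemma is proved in Appendix A.

**Lemma 3.1** *Let $u,u'\in[0,1/s]$ with $u\ge\beta$, and put $G=2(1+V)e^{(1/2-\beta)V}$.*

*(i) For all $k$,*
$$|g_u(k)|\le G,\qquad|g_{u'}(k)|\le(1-\eta)^k\sqrt n,\qquad|g_{u'}(k)-g_u(k)|\le G\big(e^{4V|u'-u|}-1\big).$$

*(ii) If $K$ is Poisson with mean $\lambda>0$, then, with $e^{-\lambda/0}=0$,*
$$\big|Eg_u(K)-e^{-\lambda/u}\big|\le C(1+\beta V)e^{-\beta V}\min\{1,(\lambda V)^{-3/4}\}.$$

**Theorem 3.1** *For all $m$ with $ns\le m\le\infty$,*
$$\sup_{P\in\mathcal P}\|\tilde\Phi_{m,n}-\Phi_m\|_2\le C\,(1+\beta\log n)\,(n\log n)^{-1/d}N^{-\alpha\beta}.\tag{3.3}$$

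**Proof:** The error is the integral of $g_{\hat u}(K)-(1-F)^m$ over $[0,1]\times B$. Outside $\Psi$, both terms equal one. Put $t_n=\log^3n/n$ and
$$D=\{z\in\Psi\mid y\in B,\ H(z)\le t_n\},$$
so that $|D|\le Ct_n^{1/d}$.

Where $H>t_n$, we have $(1-F)^m\le e^{-s\log^3n}$ and
$$E\,g_{\hat u}(K)^2\le nE(1-\eta)^K=n(1-\eta H)^n\le ne^{-\log^2n}.$$
This region contributes less than any power of $n$, and only $D$ remains. On $B$, the value $u=nS(y)/m$ lies in $[\beta,1/s]$.

*Replacing $\hat u$ by $u$.* We have $|\hat u-u|\le|n(y)-nS(y)|/(ns)$. By Hoeffding's inequality and Lemma 3.1(i), $\|g_{\hat u}(K)-g_u(K)\|_2\le CGV/\sqrt n$. The replacement therefore costs at most $CGV|D|/\sqrt n$. It remains to study $T=\int_Dg_u(K(z))\,dz$.

*Variance.* The inequality of Efron and Stein (1981) states that $\mathrm{Var}\,T\le\sum_iE(T-T_i)^2$ for any $T_i$ not depending on $Z_i$. Let $T_i$ be obtained by removing $Z_i$ from the counts. Then
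$$|T-T_i|\le2G\,\Gamma(Z_i),\qquad\Gamma(\zeta)=|\{z\in D\mid\zeta\preceq z\}|.$$
Lemma 2.1(iii) gives $\Gamma\le Ct_n\log^{d-1}n$ on $\Psi$, and Fubini's theorem gives $E\Gamma(Z)=\int_DH\le t_n|D|$. Hence
$$\mathrm{Var}\,T\le CnG^2t_n^2|D|\log^{d-1}n\le G^2n^{-2/d}N^{-1}(\log n)^C.$$

*Bias.* The count $K(z)$ is binomial. Its total variation distance to the Poisson law with mean $\lambda=nH(z)$ is at most $nH(z)^2\le nt_n^2$ (Le Cam, 1960). We also have $\lambda/u=mF$ and $|e^{-mF}-(1-F)^m|\le1/m$. By Lemmas 3.1(ii) and 2.1(ii),
$$\Big|ET-\int_D(1-F)^m\Big|\le C(1+\beta V)e^{-\beta V}(nV)^{-1/d}+|D|\,(2Gnt_n^2+1/m).$$

The first term on the right has the order stated in (3.3). All the other contributions are at most
$$Gn^{-1/d}N^{-1/2}(\log n)^C\le n^{-1/d}N^{-\alpha\beta}N^{-(1-\alpha)/2}(\log n)^C,$$
which is smaller because $\alpha<1$. ■

**Remark 3.1 Weighted integrals and robustness**

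The proof is unchanged if $dz$ is replaced by $W(z)\,dz$, for a fixed function $W$ bounded on $\Psi$. It thus covers averages over subranges of $B$, and the coefficients of a least squares fit of $\varphi_m$ on bounded regressors. On the other hand, the weights (3.1) can be large and of either sign. The estimator does not inherit the resistance to outliers that small orders provide.

## 4 The Limits of Extrapolation

All the lower bounds use a staircase frontier whose steps may be occupied or empty.

Fix $\gamma\in(0,1/10)$ with $(1+4\gamma)s\le1$. Fix $\rho\in(0,1/4)$ with $8a\rho\le\gamma s$, small enough that $B$ contains a closed cube $B'$ of side $\rho$ with positive coordinates. Let $\delta$ satisfy $c/\log n\le\delta\le1$.

Cut $[1-2\rho,1-\rho]\times B'$ into cells of side $h=\rho/\ell$, where $\ell$ is the least integer such that $2anh^d\le\gamma\delta$. Label the grid points by $i\in\{0,\dots,\ell\}^d$, with labels increasing in the direction $\mathbf e$. Let $C_i$ be the cell whose dominating vertex is $i$, and call it *active* if $\sum_ji_j=\ell-1$. The number $M$ of active cells satisfies
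$$h\asymp(\delta/n)^{1/d},\qquad M\asymp h^{-q},\qquad Mh^d\asymp h,\qquad cN\le M=o(n/\log^2n).$$

Call *corners* the grid points with $\sum_ji_j=\ell$, together with the point $(1-\rho,1,\dots,1)$. Let $\Psi_0$ be the part of the unit cube dominated by a corner. Adding any family of active cells to $\Psi_0$ gives a free disposal set. An interior point of an active cell is dominated by no point of $\Psi_0$ and by no point of another active cell.

Given numbers $\Lambda_i\in\{0\}\cup[\delta,\infty)$, let $\nu$ be the sum of three measures:

(a) Lebesgue measure on $\Psi_0$, multiplied by $2a$.

(b) A mass $\log^2n/n$ at each corner, a further mass $(1+2\gamma)s$ at $(1-\rho,1,\dots,1)$, and the mass at $(1,0,\dots,0)$ which brings the total of (a) and (b) to $1+\gamma$. Each mass is spread uniformly on a cube of side $n^{-2}$ in $\Psi_0$ having that point as a vertex. At a corner, we take the cube that it dominates.

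(c) A mass $\Lambda_i/n$ on each active cell. A share $\gamma$ of it is uniform on the cell. The rest is uniform on the subcube of side $h/2$ at the dominating vertex.

For $z$ in an active cell, let $\kappa(z)$ be the share of the cell's mass that dominates $z$. It is positive in the interior of the cell, and at least $1-\gamma$ on a subcube of volume $(h/2)^d$. Write $S_\nu(y)=\nu(Y\ge y)$.

**Lemma 4.1** *Suppose that $\sum_i\Lambda_i\le\gamma sn$. Then $\nu$, normalized to have mass one, belongs to $\mathcal P$, and $s\le S_\nu\le(1+4\gamma)s$ on $B'$. Let $\bar S$ be any function on $B'$ with values in this interval, and put $t(y)=m/(n\bar S(y))$. Then*
$$\varphi_m(y)=\varphi^*(y)+\sum_i\int_{\{x\mid(x,y)\in C_i\}}e^{-t(y)\kappa(x,y)\Lambda_i}\,dx+r(y),\tag{4.1}$$
*where $\varphi^*$ does not depend on $\Lambda$, and*
$$\int_B|r|\le Ch/n+C\sum_i\int_{C_i}|S_\nu(y)-\bar S(y)|\,dz.$$
*For $m=\infty$, the exponential is read as $1\{\Lambda_i=0\}$.*

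**Proof:** The total mass of $\nu$ is at most $1+2\gamma$, its density is at least $2a$ on its support, and $S_\nu(\bar y)\ge(1+2\gamma)s$. This gives membership in $\mathcal P$. Part (a) and the small corner masses together weigh at most $\gamma s$, and so does part (c). This gives the upper bound on $S_\nu$.

Outside $\Psi_0$ and the active cells, the integrand of (2.1) is one, which defines $\varphi^*$. A point of $\Psi_0\setminus\partial_{n^{-2}}\Psi_0$ is dominated by a whole corner mass, so the integrand there is at most $e^{-s\log^2n/2}$. The excluded layer has volume at most $dn^{-2}$.

In an active cell, $F=\kappa\Lambda_i/(nS_\nu)$. We conclude with $|(1-F)^m-e^{-mF}|\le1/m$ and with $|e^{-v/S}-e^{-v/S'}|\le|\log(S/S')|$, valid for $v\ge0$. ■

In proving lower bounds, we may let the statistician observe a Poisson process with intensity $n\nu$. Except with exponentially small probability it has at least $n$ points, and $n$ of them chosen at random form an i.i.d. sample from the normalized law. In this experiment, the counts in the active cells are sufficient. They are independent Poisson variables with means $\Lambda_i$.

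We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that under each of two priors, with probability tending to one, the law belongs to the class and the target is within $\omega/4$ of a fixed number. Suppose also that the two numbers are $\omega$ apart, and that the total variation distance between the two marginal laws of the data is bounded away from one. Then the minimax risk is at least $c\omega$.

The priors are supplied by the next lemma, proved in Appendix B.

**Lemma 4.2** *Let $v\ge3$ and $\delta=\pi^2/(4v)$. There are probability measures $\Pi_0,\Pi_1$ on $\{0\}\cup[\delta,\infty)$ with the following properties, where the constants depend only on $\gamma$:*

*(i) they have the same mean, and their second moments are at most $C$;*

*(ii) $\int e^{-t\lambda}\,(\Pi_1-\Pi_0)(d\lambda)\ge ce^{-v/t}$ for all $0<t\le\infty$;*

*(iii) the corresponding Poisson mixtures $Q_0,Q_1$ satisfy $\chi^2(Q_1\|Q_0)\le Ce^{-(1-8\gamma)v}$.*

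**Theorem 4.1** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all $m$ with $ns\le m\le\infty$,*
$$R_n(m)\ge c\,(n\log n)^{-1/d}N^{-(1+\varepsilon)\beta}.\tag{4.2}$$

**Proof:** Choose $\gamma$ so small that
$$\frac{1+4\gamma}{(1-\gamma)(1-9\gamma)}\le1+\varepsilon/2.$$

*First case: $(1+\varepsilon)\beta\le1/2$.* Here $\beta=ns/m$. Apply Lemma 4.2 with $v=\log N/(1-9\gamma)$. Then $h\asymp(n\log n)^{-1/d}$ and $M\asymp Nv^{q/d}$.

Under hypothesis $j\in\{0,1\}$, draw the $\Lambda_i$ independently from $\Pi_j$. The condition of Lemma 4.1 holds with probability tending to one, by Markov's inequality. Moreover,
$$M\chi^2(Q_1\|Q_0)\le Cv^{q/d}e^{-\gamma v}\to0,$$
so the total variation distance between the two laws of the data tends to zero.

Take for $\bar S$ the prior mean of $S_\nu$, which is the same under both hypotheses. Since $E|S_\nu(y)-\bar S(y)|\le C\sqrt M/n$, the remainder in (4.1) contributes $O_p(h\sqrt M/n)=o_p(h/\sqrt M)$ to $\Phi_m$. The cells contribute $M$ independent terms lying in $[0,h^d]$. Thus, under hypothesis $j$,
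$$\Phi_m=\phi_j+O_p(hN^{-1/2})$$
for a nonrandom number $\phi_j$.

By Lemma 4.2(ii), every point of every active cell contributes a nonnegative amount to $\phi_1-\phi_0$. Keeping only the subcubes where $\kappa\ge1-\gamma$, we get
$$\phi_1-\phi_0\ge cMh^d\exp\Big(-\frac{1+4\gamma}{1-\gamma}\,\beta v\Big)\ge ch\,N^{-(1+\varepsilon/2)\beta}.$$
The exponent $(1+\varepsilon/2)\beta$ is bounded away from $1/2$, so this gap dominates the fluctuations. The bound (4.2) follows.

*Second case: $(1+\varepsilon)\beta>1/2$.* Now $m\le4ns$, so $t(y)$ stays in $[1/2,4]$. Take $\delta=1$, and compare $\Lambda_i\equiv1$ with $\Lambda_i\equiv1+M^{-1/2}$. The Kullback divergence between the two experiments is at most one, so their total variation distance is at most $1/\sqrt2$.

The two functions $S_\nu$ differ by at most $\sqrt M/n$. By (4.1), the two values of $\Phi_m$ therefore differ by at least $chM^{-1/2}\asymp n^{-1/d}N^{-1/2}$. This implies (4.2). ■

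Taking $\alpha=1-\varepsilon/2$ in Theorem 3.1, we obtain, uniformly in $ns\le m\le\infty$,
$$c\,N^{-(1+\varepsilon)\beta}\le(n\log n)^{1/d}R_n(m)\le C\,N^{-(1-\varepsilon)\beta}.\tag{4.3}$$
This answers the question of the title.

**Corollary 4.1** *Let $m=m_n\ge ns$.*

*(i) If $m/(ns)\to\tau\in[1,\infty]$, then $R_n(m)=n^{-1/d-(q/d)\min(1/2,1/\tau)+o(1)}$.*

*(ii) If $cn\log n\le m\le\infty$ for some $c>0$, then $R_n(m)\asymp(n\log n)^{-1/d}$.*

*(iii) For finite orders, $m^{1/d}R_n(m)\to0$ if and only if $m=o(n\log n)$.*

**Proof:** For (i), let $\varepsilon\to0$ in (4.3). In (ii), $\beta\log N$ is bounded. In (iii), sufficiency follows from the upper bound in (4.3), and necessity from (ii) along a subsequence. ■

With one output, for instance, the rate is $n^{-3/4}$ up to order $2ns$ and $n^{-5/8}$ at order $4ns$, apart from factors $n^{o(1)}$. It is $(n\log n)^{-1/2}$ for the true frontier. The first of these is the rate that Reiß and Selk (2017) obtain for a Lipschitz true frontier when the density is known.

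The gain comes from integrating over outputs, as the next result shows.

**Theorem 4.2** *Uniformly in $ns\le m\le\infty$,*
$$\inf_{\bar\varphi}\sup_{P\in\mathcal P}E\int_B|\bar\varphi-\varphi_m|\asymp n^{-1/d},$$
*and the FDH estimator, set to one when $n(y)=0$, attains this rate.*

**Proof:** We have $E\int_B(\hat\varphi_n-\varphi)\le\int_\Psi(1-H)^n\le Cn^{-1/d}$. Together with (2.3), this gives the upper bound.

For the lower bound, take $\delta=1$ and draw the $\Lambda_i$ independently and uniformly from $\{0,1\}$. The function $S_\nu$ then varies by at most $M/n=o(1)$. Distinct active cells lie over disjoint cubes of outputs. By (4.1), two configurations that differ in $j$ cells give frontiers at $L^1$ distance at least $cjh^d-o(h)$.

An occupied cell contains no observation with probability $e^{-1}$, so any rule misclassifies at least $cM$ cells on average. Apply this to the configuration whose frontier is nearest to $\bar\varphi$. The Bayes risk is then at least $cMh^d-o(h)\asymp n^{-1/d}$. ■

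**Remark 4.1 The plug-in estimator**

We have $\hat\varphi_{m,n}\ge\hat\varphi_n$, and $E\hat\varphi_n(y)\ge\varphi_n(y)$ because $n(y)\le n$. For $m\ge2n$, the bias of $\int_B\hat\varphi_{m,n}$ is therefore at least $\Phi_n-\Phi_{2n}$. With $\delta=1$ and $\Lambda_i\equiv1$, formula (4.1) shows that this difference is at least $cn^{-1/d}$.

## 5 Extensions

### 5.1 Densities bounded above

The laws of Section 4 have unbounded densities. Excluding them extends the range of estimable orders beyond $n\log^kn$ for every $k$, but not to $n^{1+\varepsilon}$.

Let $R_n^A(m)$ be the minimax risk over the laws of $\mathcal P$ with density at most $A$. We assume $a<1<A$ and $s<\prod_j(1-\bar y_j)$, so that the uniform law on the cube satisfies all the constraints strictly.

**Theorem 5.1** *There are constants $0<c_1<c_2$ such that, for finite orders $m=m_n\ge ns$:*

*(i) $m^{1/d}R_n^A(m)\to0$ if $m\le n\exp(c_1\sqrt{\log n})$;*

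*(ii) $m^{1/d}R_n^A(m)\to\infty$ if $m\ge n\exp(c_2\sqrt{\log n})$.*

**Proof:** (i) By Theorem 3.1, we may assume $m\ge n\sqrt{\log n}$. Define $c_1$ by $Ac_1^2/(as)=1/5$, and let $k=\lceil(Ac_1/(as))\sqrt{\log n}\,\rceil$. Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$.

From the first part, compute $\hat S(y)$, the maximum of $s$ and the empirical survivor function. Let $Q_z$ be the cube of volume $k\hat S(y)/(Am)$ which has $z$ as a vertex and dominates $z$. Put
$$U(z)=\Big(1-\frac{mP(Q_z)}{k\hat S(y)}\Big)^k.$$
The bound on the density ensures that the bracket lies in $[0,1]$. If $J$ points of the second part fall in $Q_z$, then
$$\hat U(z)=\sum_{j=0}^k\binom kj\Big(\frac{-m}{k\hat S(y)}\Big)^j\binom Jj\Big/\binom{n_1}j$$
is unbiased for $U(z)$. Let $I(z)$ be the indicator that no point of the third part dominates $z$. The estimator is $T=\int_{[0,1]\times B}I\hat U$, and its integrand equals one outside $\Psi$.

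*Variance.* Condition on the first and third parts. We have $|\hat U|\le(Cm/n)^ke^J$ and $EJ\le k$. Thus $\hat U$ has second moment at most $(Cm/n)^{2k}$, even if one point is added to or removed from the count.

A given point lies in $Q_z$ only for a set of $z$ of volume at most $k/(Am)$, and $P(Q_z)\le k/m$. The Efron–Stein and Cauchy–Schwarz inequalities therefore bound the conditional variance of $T$ by
$$n(k/m)^2(Cm/n)^{2k}\int_\Psi I.$$
Since $E\int_\Psi I\le Cn^{-1/d}$, the mean of this bound is at most $n^{-2/d}N^{-1}n^{2/5+o(1)}$. This is $o(m^{-2/d})$, because $N\ge\sqrt n$.

*Conditional mean.* It remains to show that $\Omega(z)=\|I(z)U(z)-e^{-mF(z)}\|_2$ has integral $o(m^{-1/d})$ over the part of $\Psi$ where $y\in B$.

Let $r_0=(ks/(Am))^{1/d}$, and let $H_0(z)$ be the probability of the cube with vertices $z-r_0\mathbf e$ and $z$. Both $U$ and $e^{-mF}$ are at most $e^{-mH_0}$, and hence so is $\Omega$. Fix $t>1$ and put $r=tm^{-1/d}$. We distinguish four regions.

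1. Outside $\partial_{r_0}\Psi$, we have $e^{-mH_0}\le e^{-aks/A}\le n/m$. Hence $\Omega\le(n/m)e^{-n_1H/2}+(n/m)^{1/2}e^{-mH/2}$. By Lemma 2.1(ii), the integral is $o(m^{-1/d})$.

2. On $\partial_{r_0}\Psi\setminus\partial_r\Psi$, integration along the lines with direction $\mathbf e$ gives at most $dm^{-1/d}\int_t^\infty e^{-av^d}dv$. On the part of $\partial_r\Psi$ where $mH_0>t$, the integral is at most $dte^{-t}m^{-1/d}$.

3. Consider the points with $mH_0\le t$ and $z-r_0\mathbf e_j\in\Psi$ for some $j$, where $\mathbf e_j$ is $\mathbf e$ with all but its $j$-th coordinate set to zero. Put $z'=z-r_0\mathbf e_j/2$ and $r'=(4t/(amr_0))^{1/q}$, and note that $r'=o(m^{-1/d})$. If $z'-r'\mathbf e$ were in $\Psi$, the box between that point and $z$ would give $mH_0\ge2t$. So $z'\in\partial_{r'}\Psi$, and these points have volume at most $d^2r'=o(m^{-1/d})$.

4. At the remaining points of $\partial_r\Psi$, every point of $\Psi$ dominating $z$ lies in the cube of side $r_0$. Thus $P(Q_z)=H(z)\le t/m$. As $n/m\to0$, $k\to\infty$ and $\hat S$ is consistent, $\Omega$ tends to zero uniformly on this set, whose volume is at most $dtm^{-1/d}$.

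Letting $n\to\infty$ and then $t\to\infty$ proves (i).

(ii) Let $k=\lceil\sqrt{\log n}\,\rceil$ and $A'=(1+A)/2$. Build the staircase of Section 4 in $[\rho,2\rho]\times B'$, with last corner $(2\rho,1,\dots,1)$ and $nh^d\asymp e^{-2k}$. Let $\nu$ have density one on $\Psi_0$, and a constant density $f_i\in\{0\}\cup[1,A']$ on each active cell. For small $\rho$, the normalized law belongs to the class. We give the statistician a Poisson process with intensity $2n\nu$.

Take $k+1$ equally spaced nodes from $1$ to $A'$. Lagrange's formula expresses the value at zero of any polynomial of degree $k$ as a combination of its values at the nodes. The absolute values of the coefficients sum to at most
$$\big(2A'k/(A'-1)\big)^k/k!\le C^k.$$
Subtract this signed combination from a unit mass at zero, and normalize the positive and negative parts. This gives two priors for $f_i$ with the same first $k$ moments, whose masses at zero differ by at least $C^{-k}$.

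Expanding the Poisson probabilities in powers of the mean shows that the two laws of a cell count are within
$$\sum_{j>k}(4A'nh^d)^j/j!\le C^kn^{-2}$$
in total variation. Since $M\le n$, the total variation distance between the two experiments tends to zero.

Up to a constant, $\Phi_\infty$ equals $h^d$ times the number of empty cells. Its two means differ by at least $chC^{-k}$, and its fluctuations are of the smaller order $hM^{-1/2}$. Hence
$$R_n^A(\infty)\ge n^{-1/d}e^{-C\sqrt{\log n}}.$$
By (2.3), $R_n^A(m)\ge R_n^A(\infty)-Cm^{-1/d}$. This proves (ii) for $c_2$ large enough. ■

### 5.2 Several inputs

Let $X$ take values in $[0,1]^p$, and now put $d=p+q$ and $N=n^{(d-1)/d}$. The order-$m$ input score of CFS (their Section 5.2) and its estimator are
$$\theta_m(x,y)=\int_0^\infty(1-F(rx,y))^m\,dr,\qquad\tilde\theta_{m,n}(x,y)=\int_0^1g_{\hat u}(K(rx,y))\,dr.$$

**Theorem 5.2** *Let Assumption 2.1 hold in dimension $p+q$. Suppose in addition that all inputs are at least $\underline x>0$, and that $H(x^*,\bar y)\ge s$ for a fixed $x^*\in(0,1)^p$. Then, for $ns\le m\le\infty$, the integral of $\tilde\theta_{m,n}-\theta_m$ over $\{x^*\le x\le1\}\times B$ satisfies the bound (3.3).*

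**Proof:** On this range, $F(rx,y)\ge s$ for $r\ge1$, and $F(rx,y)=1$ for $r\ge1/\underline x$. The values $r>1$ thus contribute at most $e^{-ms}/\underline x$ to $\theta_m$.

After the change of variable $x'=rx$, the rest of the error is the integral over $\Psi$ of $g_{\hat u}(K)-(1-F)^m$, with weight
$$W(x',y)=1\{y\in B\}\int_0^11\{x^*\le x'/r\le1\}\,r^{-p}\,dr\le\underline x^{-p}.$$
Lemma 2.1 holds with the same proof, now with $\mathbf e$ having $p$ positive coordinates. The proof of Theorem 3.1 then applies, as noted in Remark 3.1. ■

We do not claim a matching lower bound for these scores.

## 6 Conclusions

A sample of $n$ firms carries information on the best practice of an industry larger than the sample, once the frontier is integrated over outputs. Under free disposability and a lower bound on the density, the order can be raised to twice the number of peers with no loss in the exponent of the rate. It can be raised to $o(n\log n)$ with an error negligible against the scale of the gap to the true frontier, and no further. Attaining these limits only requires changing the weights in the usual formula.

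The results are asymptotic, and we have not studied the estimator numerically. The lower bounds use rough frontiers and densities, so they do not exclude faster rates under smoothness assumptions. The exact logarithmic factors in Corollary 4.1(i) and the sharp constant in Theorem 5.1 remain open.

## Appendix

### A Proof of Lemma 3.1

For $v,\lambda\ge0$ we have (Szegő, 1975, formulas (7.21.3) and (5.1.16))
$$|L_k(v)|\le e^{v/2},\qquad\sum_ke^{-\lambda}\frac{\lambda^k}{k!}L_k(v)=J_0(2\sqrt{\lambda v}).\tag{A.1}$$
The Bessel functions satisfy $|J_0|\le1$ and $|J_1(x)|\le Cx^{-1/2}$. Put $\beta'=(1-\eta)\beta$. Then $b\ge\beta'$ and $\beta'V\ge\beta V-1/2$.

(i) The measure $\mu_b$ is stochastically decreasing in $b$, so
$$\int e^{v/2}d\mu_b\le e^{(1/2-\beta')V}\int e^{\beta'v}d\mu_{\beta'}\le e^{(1/2-\beta')V}(1+\beta'V)\le G.$$
This gives the first bound. The second follows from $e^{V/2}\le\sqrt n$. For the third, note that $b$ is a function of $u$ with derivative at most $4$ when $\eta\le s/2$, and that $d\mu_{b'}/d\mu_b$ lies between $e^{-V|b'-b|}$ and $e^{V|b'-b|}$.

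(ii) Define
$$r_b(\lambda)=\int J_0(2\sqrt{\lambda v})\,\mu_b(dv)-e^{-\lambda/b}.$$
By (A.1) and the identity $\eta+(1-\eta)/b=1/u$, the bias equals $e^{-\eta\lambda}r_b((1-\eta)\lambda)$. Since $(1+x)e^{-x}$ is decreasing, it suffices to prove that
$$|r_b(\lambda)|\le C(1+bV)e^{-bV}\min\{1,(\lambda V)^{-3/4}\}.\tag{A.2}$$
We use the primitive
$$\mathcal I(v)=\int_0^vJ_0(2\sqrt{\lambda w})\,dw=\sqrt{v/\lambda}\,J_1(2\sqrt{\lambda v}),\qquad|\mathcal I(v)|\le Cv(\lambda v)^{-3/4}.$$

Suppose first that $bV\le1$. Then $|r_b|\le2$ and $e^{-\lambda/b}\le e^{-\lambda V}$. The density of $\mu_b$ is nonincreasing and at most $2/V$. Integration by parts therefore bounds the integral in $r_b$ by $(2/V)\sup_{v\le V}|\mathcal I(v)|\le C(\lambda V)^{-3/4}$. This proves (A.2) in this case.

Suppose next that $bV>1$. Termwise integration gives $\int_0^\infty be^{-bv}J_0(2\sqrt{\lambda v})\,dv=e^{-\lambda/b}$. Hence
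$$(1-e^{-bV})\,r_b(\lambda)=e^{-bV}e^{-\lambda/b}-\int_V^\infty be^{-bv}J_0(2\sqrt{\lambda v})\,dv.$$
Both terms are at most $e^{-bV}$ in absolute value. In the first, we also have $e^{-\lambda/b}\le(bV)^{3/4}(\lambda V)^{-3/4}$. By parts, the second is at most
$$be^{-bV}|\mathcal I(V)|+\int_V^\infty b^2e^{-bv}|\mathcal I(v)|\,dv\le C(1+bV)e^{-bV}(\lambda V)^{-3/4}.$$
This completes the proof of (A.2). ■

### B Proof of Lemma 4.2

Let $\psi$ be a smooth probability density with compact support in $((1-\gamma)\pi,\pi)$. For $j\in\mathbb Z$, put $w_j=\int\cos(j\omega)\psi(\omega)\,d\omega$. These coefficients decay faster than any power of $j$. Since $\psi$ vanishes near zero, Fourier inversion gives $\sum_jw_j=\sum_jj^2w_j=0$.

Let $\Delta$ place the mass $w_j$ at $\delta j^2$ for every $j$, and let $\bar\Delta$ place the mass $|w_j|$ there. Put $\bar w=\sum_j|w_j|$. Let $\Pi_*$ have density $3\lambda^{-4}$ on $[1,\infty)$, and define
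$$\Pi_0=\frac{\bar\Delta}{2\bar w}+\frac{\Pi_*}2,\qquad\Pi_1=\Pi_0+\frac{\Delta}{2\bar w}.$$
Since $\delta\le1$, these are probability measures with the required support, and they satisfy (i).

(ii) For $\mathrm{Re}\,t>0$, the Laplace transform of $\Delta$ is $\hat\Delta(t)=\int\vartheta(\omega,t\delta)\psi(\omega)\,d\omega$. By Poisson summation,
$$\vartheta(\omega,x)=\sum_je^{-xj^2}\cos j\omega=\sqrt{\pi/x}\,\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(4x)}.\tag{B.1}$$
For real $x\le2$, the term $l=0$ gives $\vartheta\ge e^{-\pi^2/(4x)}$. For $x\ge2$, the first series gives $\vartheta\ge1-2\sum_{j\ge1}e^{-2j^2}>1/2$. Thus $\hat\Delta(t)\ge\frac12e^{-v/t}$ for all $t>0$. For $t=\infty$, the mass of $\Delta$ at zero is $w_0=1$.

(iii) Put $\Delta_k=\int e^{-\lambda}(\lambda^k/k!)\,\Delta(d\lambda)$. Then $\sum_k\Delta_k\zeta^k=\hat\Delta(1-\zeta)$ for $|\zeta|\le1$.

For $|\zeta|=1$ and $\zeta\ne1$, the real part of $1/(1-\zeta)$ is $1/2$. Hence (B.1) gives
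$$|\hat\Delta(1-\zeta)|\le C\sqrt{v/|1-\zeta|}\;e^{-(1-\gamma)^2v/2}.$$
Integrating over the unit circle, we get $|\Delta_k|\le C\sqrt v\,e^{-(1-\gamma)^2v/2}$ for all $k$.

The component $\Pi_*$ ensures that $Q_0(k)\ge c(k+1)^{-4}$, so
$$\chi^2(Q_1\|Q_0)\le C\sum_k(k+1)^4\Delta_k^2.$$
The terms with $k\le e^{\gamma v}$ sum to at most $Cve^{5\gamma v-(1-\gamma)^2v}\le Ce^{-(1-8\gamma)v}$.

All the moments of $\bar\Delta$ are bounded uniformly in $v$. Therefore $\sum_kk^l|\Delta_k|\le C_l$ for every $l$. Taking $l\ge4+1/\gamma$ shows that the remaining terms sum to at most $Ce^{-v}$. ■

## References

[1] Cazals, C., Florens, J.P. and L. Simar (2002), Nonparametric frontier estimation: a robust approach. *Journal of Econometrics*, 106, 1–25.

[2] Daouia, A., Florens, J.P. and L. Simar (2012), Regularization of nonparametric frontier estimators. *Journal of Econometrics*, 168, 285–299.

[3] Daouia, A. and I. Gijbels (2011), Robustness and inference in nonparametric partial frontier modeling. *Journal of Econometrics*, 161, 147–165.

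[4] Deprins, D., Simar, L. and H. Tulkens (1984), Measuring labor efficiency in post offices. In *The Performance of Public Enterprises*, M. Marchand, P. Pestieau and H. Tulkens (eds.), North-Holland, 243–267.

[5] Efron, B. and C. Stein (1981), The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.

[6] Eriksson, E. (2026), The unseen species problem revisited. arXiv:2602.08769.

[7] Farrell, M.J. (1957), The measurement of productive efficiency. *Journal of the Royal Statistical Society, Series A*, 120, 253–281.

[8] Gayraud, G. (1997), Estimation of functionals of density support. *Mathematical Methods of Statistics*, 6, 26–46.

[9] Good, I.J. and G.H. Toulmin (1956), The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 45–63.

[10] Kneip, A., Simar, L. and P.W. Wilson (2015), When bias kills the variance: central limit theorems for DEA and FDH efficiency scores. *Econometric Theory*, 31, 394–422.

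[11] Korostelev, A., Simar, L. and A.B. Tsybakov (1995), On estimation of monotone and convex boundaries. *Publications de l'Institut de Statistique de l'Université de Paris*, 39, 3–18.

[12] Le Cam, L. (1960), An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1181–1197.

[13] Orlitsky, A., Suresh, A.T. and Y. Wu (2016), Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

[14] Polyanskiy, Y. and Y. Wu (2021), Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] Reiß, M. and L. Selk (2017), Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23, 1022–1055.

[16] Szegő, G. (1975), *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

[17] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*. Springer, New York.

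[18] Wu, Y. and P. Yang (2019), Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 857–883.
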